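# Global convergence of Lawson's iteration for rational minimax approximation with pole-free interpolants

Claude

*Autonomous unpublished manuscript*

**Abstract.** The d-Lawson iteration computes rational minimax approximants by reweighting a dual problem. Zhang and Han proved that, under nondegeneracy assumptions on the current iterate, one step does not decrease the dual objective if the Lawson exponent $\beta$ lies below a bound that depends on that step. This does not show that a fixed exponent works, or that the iterates approach the minimax approximant. We prove global convergence, with a fixed and explicit exponent, from a condition on the data alone. Specifically,

- (i) for real data whose rational interpolants have no poles on the approximation set, d-Lawson converges whenever $0<\beta<2/\sqrt\Gamma$, where $\Gamma$ bounds the (positive) cross-ratios of the interpolation denominators; the constant $2$ is best possible;
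- (ii) an analogous theorem holds for complex data on finite sets, and covers $e^z$ for every $\beta\in(0,2)$ in all large degrees;
- (iii) for Markov-type functions such as $x^\alpha$ and $\log x$, the guaranteed range of $\beta$ is independent of the degree and of the nodes.

As in Lawson's polynomial theorem, the limit is the minimax approximant unless exact interpolation deletes a node. For real data the convergence is linear on finite sets. For analytic data on an interval the rate is $O(\log k/k)$, which is sharp up to the logarithm.

## 1 Introduction

Let $\mathcal X\subset\mathbb C$ be compact, let $f$ be continuous on $\mathcal X$, and let $\mathbb P_n$ denote the complex polynomials of degree at most $n$. The rational minimax problem of type $(n_1,n_2)$ is

$$
\eta_\infty=\inf_{p\in\mathbb P_{n_1},\ 0\not\equiv q\in\mathbb P_{n_2}}\ \max_{x\in\mathcal X}\Big|f(x)-\frac{p(x)}{q(x)}\Big|. \tag{1.1}
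$$

We write $N=n_1+n_2+1$ and assume that $\mathcal X$ has at least $N+1$ points.

For $n_2=0$ and finite $\mathcal X$, Lawson [9] solves (1.1) by repeated weighted least squares, multiplying each weight by the current absolute error. The iterates converge to the best approximant on the nodes whose weights have not been set to zero; see also Rice and Usow [12]. Cline [5] proved a linear rate, and Ellacott and Williams [6] treated complex data.

Much less is known for $n_2>0$. The AAA-Lawson method [7, 10] is widely used, but we know of no global convergence theorem for it. Zhang, Yang, Yang and Zhang [17] derived a different iteration, d-Lawson, from a Lagrange dual of (1.1). That dual is exact under Ruttan's sufficient condition [13]; see also [15].

The closest result to ours is due to Zhang and Han [16, Theorem 5.1]. They assume that the current dual value is a simple eigenvalue, that the current denominator and error do not vanish at the relevant nodes, and that enough weights are positive. They conclude that one step is an ascent step for all sufficiently small $\beta$. Their threshold is not explicit and may shrink along the iteration. They point out that their proof does not reach the value $\beta=1$ used in practice.

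We show that the iteration is controlled by the *rational interpolants* of $f$ at $N$ points of $\mathcal X$. Under conditions on the denominators of these interpolants, stated in Section 2.2, we obtain the following.

- (i) At every weight with positive dual value, the eigenvalue is simple and the denominator has no zero on $\mathcal X$. Strong duality holds, so Ruttan's condition becomes a conclusion (Lemma 2.2 and Corollary 2.1).
- (ii) For an explicit range of fixed exponents, every step increases the dual objective by a definite amount, and the approximants converge (Theorems 3.1 and 4.1). For real data we also obtain rates, both on finite sets and on intervals (Theorem 4.2).
- (iii) The conditions hold for Markov-type functions, for the exponential function, and for nondegenerate analytic functions on small sets (Theorems 5.1 and 5.2).
- (iv) The range $\beta<2/\sqrt\Gamma$ for real data is sharp: just beyond it there are attracting cycles (Theorem 6.1).

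For real data on a finite set, our condition says exactly that the iteration cannot break down by producing a pole at a node (Remark 2.1).

Section 2 relates the dual problem to interpolation. Section 3 proves the ascent inequality, and Section 4 proves convergence. Section 5 treats specific functions, Section 6 gives the counterexample, and Section 7 concludes.

**Notation.** For a pair $u=(p,q)\in\mathcal U:=\mathbb P_{n_1}\times\mathbb P_{n_2}$, its *residual* is $e=fq-p$. Decorations are shared, so $\tilde u=(\tilde p,\tilde q)$ has residual $\tilde e$. We identify $\mathcal U$ with $\mathbb C^{N+1}$ through monomial coefficients. A *weight* is a Borel probability measure on $\mathcal X$. The symbols $\mathbb E$ and $\operatorname{Var}$ denote mean and variance, and $c,C$ are positive constants independent of the iteration index.

## 2 The dual problem and rational interpolation

### 2.1 The d-Lawson iteration

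For a weight $w$, define the Hermitian forms and the dual objective (denoted $d_2$ in [16, 17]) by

$$
A_w(u)=\int|e|^2dw,\qquad B_w(u)=\int|q|^2dw,\qquad d(w)=\inf_{B_w(u)=1}A_w(u).
$$

Clearly $d(w)\le\eta_\infty^2$. A minimizer $u$ satisfies

$$
\int\tilde e\,\bar e\,dw=d(w)\int\tilde q\,\bar q\,dw\qquad\text{for all }\tilde u\in\mathcal U. \tag{2.1}
$$

With $u$ we associate the approximant, the error and the normalized error

$$
\xi=p/q,\qquad r=f-\xi,\qquad \rho=|r|/\sqrt{d(w)}.
$$

Given $w_0$ and $\beta>0$, d-Lawson is the iteration

$$
dw_{k+1}=Z_k^{-1}\rho_k^\beta\,dw_k,\qquad Z_k=\int\rho_k^\beta\,dw_k, \tag{2.2}
$$

where the subscript $k$ refers to the weight $w_k$. On a finite set this is the algorithm of [17] without filtering. We always assume $d(w_0)>0$.

### 2.2 Two conditions on the interpolation denominators

Call $u\ne0$ an *interpolating pair* if its residual vanishes at $N$ distinct points of $\mathcal X$. Let $\mathcal Q$ be the set of denominators of interpolating pairs. Throughout Sections 2–4 we assume one of the following conditions.

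**(R)** $\mathcal X\subset\mathbb R$, $f$ is real, no member of $\mathcal Q$ has a zero on $\mathcal X$, and for some $\Gamma<\infty$,

$$
0<\frac{q(x)\,\tilde q(x')}{q(x')\,\tilde q(x)}\le\Gamma\qquad(q,\tilde q\in\mathcal Q,\ \ x,x'\in\mathcal X).
$$

**(C)** $\mathcal X\subset\mathbb C$ is finite, and there are a zero-free function $g$ on $\mathcal X$ and $0\le\varepsilon<1/9$ such that each $q\in\mathcal Q$, after scaling, satisfies $|q/g-1|\le\varepsilon$ on $\mathcal X$.

For $n_2=0$ these hold with $\Gamma=1$ and $\varepsilon=0$, respectively.

Under either condition, each $N$-point set $S\subset\mathcal X$ has exactly one interpolating pair $u_S=(p_S,q_S)$ up to scaling. Indeed, two independent pairs could be combined so that the denominator vanishes at a point of $\mathcal X$. Under (R) we take $u_S$ real.

### 2.3 The dual solution as a combination of interpolants

The next lemma is a form of the classical representation of least-squares solutions as averages of interpolants; see [2].

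**Lemma 2.1.** *If $d(w)>0$, then $A_w$ is positive definite. If in addition $w$ has finite support, then*

$$
A_w^{-1}=\sum_S c_S\,u_Su_S^{\mathrm H},\qquad c_S>0, \tag{2.3}
$$

*where $S$ runs over the $N$-point subsets of $\operatorname{supp}w$. Consequently, for every linear functional $L$ on $\mathcal U$,*

$$
\max_{\tilde u\ne0}\frac{|L(\tilde u)|^2}{A_w(\tilde u)}=\sum_Sc_S|L(u_S)|^2. \tag{2.4}
$$

*Proof.* If the residual of an interpolating pair vanished on $\operatorname{supp}w$, then $d(w)=0$, since its denominator is zero-free. Hence the support has more than $N$ points and $A_w\succ0$.

Let $E_S$ be the $N\times(N+1)$ matrix that evaluates residuals on $S$. The Cauchy–Binet formula gives

$$
(\det A_w)\,LA_w^{-1}L^{\mathrm H}=\det(A_w+L^{\mathrm H}L)-\det A_w=\sum_S\Big(\prod_{x\in S}w(\{x\})\Big)\Big|\det\begin{bmatrix}E_S\\L\end{bmatrix}\Big|^2 .
$$

The kernel of $E_S$ is spanned by $u_S$. So the last determinant equals $L(u_S)$ times a nonzero constant independent of $L$. ∎

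We pass from finitely supported weights to general ones by Carathéodory's theorem: given finitely many continuous functions on $\mathcal X$, any weight can be replaced by a finitely supported weight that gives them the same integrals.

**Lemma 2.2.** *If $d(w)>0$, then $1/d(w)$ is a simple eigenvalue of $A_w^{-1}B_w$, and the minimizing denominator $q$ has no zero on $\mathcal X$. Moreover:*

- *under (R), the minimizer can be taken real, and each $q_S/q$ has constant sign;*
- *under (C), a multiple of $q$ satisfies $|q/g-1|\le\varepsilon':=\varepsilon/(1-2\varepsilon)$.*

*Proof.* The statement depends only on $A_w$ and $B_w$, so we may assume finite support. The number $1/d(w)$ is the largest eigenvalue of $A_w^{-1}B_w$.

Under (R), choose signs so that $q_Sq_{S'}>0$ on $\mathcal X$ for all $S,S'$. Write (2.3) as $A_w^{-1}=UU^{\mathrm T}$, where $U$ has columns $\sqrt{c_S}\,u_S$. The matrix $U^{\mathrm T}B_wU$ has positive entries and the same nonzero eigenvalues as $A_w^{-1}B_w$. By Perron's theorem, the largest eigenvalue is simple and the minimizer is a positive combination of the $u_S$.

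Under (C), scale $g_S=q_S/g$ so that $|g_S-1|\le\varepsilon$. Use the inner product of the probability measure proportional to $|g|^2w$, and normalize $\sum c_S=1$. Up to a positive factor, $A_w^{-1}B_w$ acts on $h=q/g$ as

$$
Th=\sum_Sc_S\langle h,g_S\rangle g_S .
$$

Its largest eigenvalue satisfies $\lambda\ge\langle T1,1\rangle\ge(1-\varepsilon)^2$, and its trace is at most $(1+\varepsilon)^2<2\lambda$. So $\lambda$ is simple.

A unit eigenfunction satisfies, on all of $\mathcal X$,

$$
h=h_0+\lambda^{-1}\sum_Sc_S\langle h,g_S\rangle(g_S-1)
$$

with a constant $h_0$. Since $\sum c_S|\langle h,g_S\rangle|^2=\lambda$, we get $|h-h_0|\le\varepsilon/\sqrt\lambda\le\varepsilon/(1-\varepsilon)$. Thus $|h_0|\ge1-\varepsilon/(1-\varepsilon)$, and $|h/h_0-1|\le\varepsilon'$. ∎

Put $d_0=d(w_0)$, fix $x_*\in\mathcal X$, and let $u(w)$ be the minimizer with $q(x_*)=1$. The set

$$
\mathcal W=\{w:d(w)\ge d_0\}=\{w:A_w\succeq d_0B_w\}
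$$

is weak-$*$ compact. By Lemma 2.2 and perturbation theory for a simple eigenvalue, $d(w)$ and $u(w)$ are Lipschitz functions of $(A_w,B_w)$ on $\mathcal W$. Hence $|q|$, $1/|q|$ and $\rho$ are bounded uniformly on $\mathcal W\times\mathcal X$.

**Corollary 2.1.** *Strong duality holds: $\max_w d(w)=\eta_\infty^2$.*

*Proof.* Let $w$ maximize $d$ on $\mathcal W$. The derivative of $d$ at $w$ towards the unit mass at $x$ is $(|e(x)|^2-d(w)|q(x)|^2)/B_w(u)$, and it must be nonpositive. Hence $|r|^2\le d(w)\le\eta_\infty^2$ on $\mathcal X$. ∎

**Remark 2.1.** For real data on a finite real set, (R) is equivalent to the following property: for every weight with at least $N$ positive entries, every minimizing denominator is zero-free on $\mathcal X$. This is assumption (A1) of [16], imposed on all such weights.

Lemma 2.2 gives one implication, since a minimizer with $d(w)=0$ is an interpolating pair. Conversely, the property forces the minimizer to be unique up to scaling, and hence continuous in $w$. The weights in question form a convex set, so the signs of $q(x)q(x')$ do not depend on $w$. Each interpolating pair is a minimizer for a weight supported on its $N$ points. Thus (R) follows.

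### 2.4 The roadmap of the analysis

When $n_2=0$, ascent follows from the inequality $\mathbb E\rho^\beta\,\mathbb E\rho^{2-\beta}\le\mathbb E\rho^2$. When $n_2>0$, the denominator moves as well. We show that the map from residuals to denominators is *hypercontractive*: it has norm one from an $L^\alpha$ space with $\alpha<2$ into $L^{\alpha'}$, where $\alpha'>2$ is the conjugate exponent. Hölder's inequality then recovers the polynomial estimate, with $\beta$ replaced by $s\beta$ for a constant $s\ge1$.

## 3 A lower bound for the next dual value

Fix $w$ with $d=d(w)>0$, and in this section normalize its minimizer by $B_w(u)=1$. Define the probability measures

$$
\mathsf a=|q|^2w,\qquad \mathsf b=d^{-1}|e|^2w=\rho^2\mathsf a .
$$

For any $\tilde u\in\mathcal U$, put $h=\tilde q/q$ and $\varphi=\tilde e/e$. The latter is defined $\mathsf b$-almost everywhere. Equation (2.1) becomes

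$$
\ell(\tilde u):=\mathbb E_{\mathsf a}h=\mathbb E_{\mathsf b}\varphi. \tag{3.1}
$$

For $t>1$, set

$$
\delta_t=\frac{t-1}{t+1},\qquad\alpha=1+\delta_t=\frac{2t}{t+1},\qquad\alpha'=1+\frac1{\delta_t}=\frac{2t}{t-1}.
$$

We call $s\ge1$ **admissible** if, for all $t>s$, all $w$ with $d(w)>0$, and all $\tilde u$,

$$
\|h\|_{L^{\alpha'}(\mathsf a)}\le\|\varphi\|_{L^\alpha(\mathsf b)}. \tag{3.2}
$$

We need two known results.

- **Birkhoff [1].** A positive matrix whose cross-ratios $k_{ij}k_{i'j'}/(k_{i'j}k_{ij'})$ are at most $s^2$ contracts Hilbert's projective metric by the factor $(s-1)/(s+1)$. The Hilbert distance between positive vectors $\varphi$ and $\psi$ is the oscillation $\operatorname{osc}\log(\varphi/\psi)$.
- **Ricard and Xu [11].** On a probability space, for $1<\gamma\le2$,
$$\|\varphi\|_\gamma^2\ge|\mathbb E\varphi|^2+(\gamma-1)\|\varphi-\mathbb E\varphi\|_\gamma^2 .$$
The reverse inequality holds for $2\le\gamma<\infty$.

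The use of Birkhoff's theorem to identify a mixed operator norm follows Gautier, Hein and Tudisco [8].

**Lemma 3.1.** *Under (R), $s=\sqrt\Gamma$ is admissible. Under (C), $s=1/(1-9\varepsilon)$ is admissible.*

*Proof.* For fixed $t$ and $\tilde u$, inequality (3.2) depends only on $A_w$, $B_w$, and the integrals of the continuous functions $|q|^{2-\alpha'}|\tilde q|^{\alpha'}$ and $|e|^{2-\alpha}|\tilde e|^\alpha$. So we may assume that $w$ has finite support $\{x_j\}$. With $y_j=w_j\bar e(x_j)/d$, we have

$$
\ell(\tilde u)=\sum_jy_j\tilde e(x_j)\qquad\text{for all }\tilde u. \tag{3.3}
$$

*Case (R).* By Lemma 2.2, $\ell(u_S)\ne0$ for every $S$. Scale so that $\ell(u_S)=1$. Then $h_S=q_S/q$ is positive and has $\mathsf a$-mean one.

Consider all real vectors $y'$ that satisfy (3.3) in place of $y$, vanish where $y$ does, and have $y'_jy_j\ge0$. Taking $\tilde u=u$ gives $\sum|y'_j||e(x_j)|=1$, so these vectors form a bounded polytope containing $y$.

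There are $N+1$ equality constraints, so a vertex has at most $N+1$ nonzero entries. It cannot have fewer, since then some $u_S$ would have $\ell(u_S)=0$. Let $y'$ be a vertex, with support $\mathcal C$. We claim that

$$
\tilde u=\sum_{x_j\in\mathcal C}y'_j\,\tilde e(x_j)\,u_{\mathcal C\setminus\{x_j\}}. \tag{3.4}
$$

By (3.3), the residual of $u_{\mathcal C\setminus\{x_j\}}$ equals $1/y'_j$ at $x_j$. So the difference of the two sides of (3.4) has zero residual on $\mathcal C$, and is therefore annihilated by $\ell$. No interpolating pair is annihilated by $\ell$, so the difference is zero.

Now write $y$ as a convex combination of vertices and average (3.4). The $j$th entries of all vertices have the same weak sign, and $y_j\tilde e(x_j)=\mathsf b_j\varphi_j$. Hence

$$
h=K\varphi:=\sum_j\mathsf b_j\,k(\cdot,j)\,\varphi_j, \tag{3.5}
$$

where each $k(\cdot,j)$ is a convex combination of the functions $h_{\mathcal C\setminus\{x_j\}}$ and does not depend on $\tilde u$.

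The kernel $k$ is positive, and its cross-ratios are at most $\Gamma=s^2$. Taking $\tilde u=u$ gives $K1=1$. Since $\mathbb E_{\mathsf a}h_S=1$, the adjoint satisfies $K^*1=1$.

A maximizer of $\|K\varphi\|_{\alpha'}/\|\varphi\|_\alpha$ over all vectors $\varphi$ can be chosen nonnegative. It satisfies

$$
\varphi^{\alpha-1}=\text{const}\cdot K^*\big((K\varphi)^{\alpha'-1}\big),
$$

so it is positive. Two applications of Birkhoff's theorem give

$$
\operatorname{osc}\log\varphi\le(\delta_s/\delta_t)^2\operatorname{osc}\log\varphi .
$$

Since $t>s$, the maximizer is constant and the norm of $K$ is one.

*Case (C).* By Lemma 2.2, each $h_S=q_S/q$ can be scaled so that

$$
|h_S-1|\le\varepsilon'':=\frac{\varepsilon+\varepsilon'}{1-\varepsilon'}=\frac{2\varepsilon(1-\varepsilon)}{1-3\varepsilon}.
$$

Its mean $\ell(u_S)$ lies in the same disk. So the functional $L_x(\tilde u)=h(x)-\ell(\tilde u)$ satisfies

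$$
|L_x(u_S)|\le\delta|\ell(u_S)|,\qquad\delta:=\frac{2\varepsilon''}{1-\varepsilon''}.
$$

We have $\delta<\delta_t$, because

$$
\frac{1+\delta}{1-\delta}=\frac{1-\varepsilon-2\varepsilon^2}{1-9\varepsilon+6\varepsilon^2}\le s .
$$

Apply (2.4) to $L_x$ and to $\ell$, using an arbitrary weight $v$ with the same support as $w$. Together with (3.3) and the Cauchy–Schwarz inequality, this gives

$$
|L_x(\tilde u)|^2\le\delta^2\Big(\sum_jv_j|\tilde e(x_j)|^2\Big)\Big(\sum_j|y_j|^2/v_j\Big).
$$

Take $v_j\propto(|y_j|+\theta)/(|\tilde e(x_j)|+\theta)$ and let $\theta\downarrow0$. We obtain $|L_x(\tilde u)|\le\delta\,\mathbb E_{\mathsf b}|\varphi|$.

Apply this bound to $\tilde u-\ell u$, where $\ell=\ell(\tilde u)$. It yields $\|h-\ell\|_\infty\le\delta\|\varphi-\ell\|_{L^1(\mathsf b)}$. The Ricard–Xu inequalities now give

$$
\|h\|_{\alpha'}^2\le|\ell|^2+\delta_t^{-1}\|h-\ell\|_{\alpha'}^2\le|\ell|^2+\delta_t\|\varphi-\ell\|_\alpha^2\le\|\varphi\|_\alpha^2 .\qquad∎
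$$

**Theorem 3.1.** *Let $s$ be admissible and $0<\beta<2/s$. Let $d(w)>0$, and let $w^+$ be the next d-Lawson weight. Then*

$$
\frac{d(w^+)}{d(w)}\ \ge\ \Big(\mathbb E_{\mathsf a}\rho^{s\beta}\;\mathbb E_{\mathsf a}\rho^{2-s\beta}\Big)^{-1/s}\ \ge\ 1+\frac{\beta(2-s\beta)}2\,V(w), \tag{3.6}
$$

*where $V(w)=\mathbb E_{\mathsf a}(\rho-1)^2$.*

*Proof.* Take $s<t<2/\beta$. Then $1/t+2/\alpha'=1$ and $2/\alpha=1+1/t$. For every $\tilde u$, Hölder's inequality and (3.2) give

$$
\begin{aligned}
\int|\tilde q|^2\rho^\beta dw
&\le\|\rho^\beta\|_{L^t(\mathsf a)}\|h\|^2_{L^{\alpha'}(\mathsf a)}
\le\|\rho^\beta\|_{L^t(\mathsf a)}\|\varphi\|^2_{L^\alpha(\mathsf b)}\\
&\le\|\rho^\beta\|_{L^t(\mathsf a)}\|\rho^{-\beta}\|_{L^t(\mathsf b)}\;\frac1{d}\int|\tilde e|^2\rho^\beta dw .
\end{aligned}
$$

Since $\mathsf b=\rho^2\mathsf a$, letting $t\downarrow s$ proves the first inequality.

Put $\gamma=s\beta$ and $\nu=\mathbb E_{\mathsf a}\rho^\gamma\,\mathbb E_{\mathsf a}\rho^{2-\gamma}$. Writing the differences as integrals and applying Cauchy–Schwarz, we find for $x,y\ge0$ that

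$$
(x^\gamma-y^\gamma)(x^{2-\gamma}-y^{2-\gamma})\ge\gamma(2-\gamma)(x-y)^2 .
$$

Because $\mathbb E_{\mathsf a}\rho^2=1$, it follows that

$$
1-\nu=\operatorname{Cov}(\rho^\gamma,\rho^{2-\gamma})\ge\gamma(2-\gamma)\operatorname{Var}\rho .
$$

Finally, $V=2(1-\mathbb E_{\mathsf a}\rho)\le2\operatorname{Var}\rho$ and $\nu^{-1/s}\ge1+(1-\nu)/s$. ∎

For $n_2=0$ we have $s=1$, and the first inequality in (3.6) is the polynomial case of [16, Theorem 3.1]. For $n_2>0$ the bound in [16] involves the unknown next denominator, whereas (3.6) involves only the current iterate.

## 4 Global convergence and its rate

Let $\mathcal X_\infty=\bigcap_k\operatorname{supp}w_k$, and suppose for the moment that $w_0$ has full support. On a finite set, $\mathcal X_\infty=\mathcal X$ unless some iterate interpolates $f$ exactly at a node. On an interval, $\mathcal X_\infty=\mathcal X$ whenever $f$ is analytic and $w_0$ has no atoms.

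**Theorem 4.1.** *Assume (R) or (C). Let $s$ be admissible, let $0<\beta<2/s$, and let $d(w_0)>0$. Then d-Lawson is well defined, and $d(w_k)$ is nondecreasing. The approximants $\xi_k$ converge uniformly on $\mathcal X$ to the unique minimax approximant $\xi_\infty$ of $f$ on $\mathcal X_\infty$, and $\sqrt{d(w_k)}$ converges to its error on $\mathcal X_\infty$.*

*In particular, this holds for $\beta<2/\sqrt\Gamma$ under (R), and for $\beta<2(1-9\varepsilon)$ under (C).*

We write

$$
\begin{gathered}
u_k=u(w_k),\qquad D_k=u_{k+1}-u_k,\qquad d_k=d(w_k),\\
d_\infty=\lim_k d_k,\qquad\Delta_k=d_{k+1}-d_k,\qquad g_k=d_\infty-d_k .
\end{gathered}
$$

By Theorem 3.1, all $w_k$ lie in $\mathcal W$, $V(w_k)\le C\Delta_k$, and $\sum\Delta_k<\infty$. For bounded $\rho\ge0$ we have $|\rho^\beta-1|\le C|\rho-1|$. Therefore

$$
\|\rho_k-1\|_{L^2(w_k)}+|Z_k-1|+\|w_{k+1}-w_k\|_{\rm TV}+\|D_k\|=O(\sqrt{\Delta_k}). \tag{4.1}
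$$

Every weak-$*$ limit point $\bar w$ of $(w_k)$ has $d(\bar w)=d_\infty$ and $V(\bar w)=0$. Thus its normalized error equals $1$ on $\operatorname{supp}\bar w$.

Estimate (4.1) only makes the steps square summable. For real data they are in fact summable.

**Lemma 4.1.** *Under (R) and the hypotheses of Theorem 4.1, $u_k$ converges to some $u_\infty$. There are $\theta<1$ and $R_k\to0$ such that, for large $k$,*

$$
\|u_k-u_\infty\|\le CR_k,\qquad R_{k+1}\le\theta R_k+Cg_k. \tag{4.2}
$$

*Proof.* We work with real pairs, and estimates are uniform for $\|\tilde u\|\le1$. Define two functions on $\mathcal X$,

$$
\psi_k(\tilde u)=e_k\tilde e-d_kq_k\tilde q,\qquad\chi_k(\tilde u)=\tilde e-r_k\tilde q .
$$

They satisfy

$$
\psi_k(\tilde u)=r_kq_k\chi_k(\tilde u)+d_k(\rho_k^2-1)q_k\tilde q,\qquad r_{k+1}-r_k=\frac{\chi_k(D_k)}{q_{k+1}}. \tag{4.3}
$$

Let $H_k=A_{w_k}-d_kB_{w_k}$, regarded as a bilinear form, and put

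$$
J_k(\hat u,\tilde u)=\int\chi_k(\hat u)\chi_k(\tilde u)\,dw_k,\qquad Y_k(\tilde u)=\frac12\int(\rho_k^2-1)\psi_k(\tilde u)\,dw_k .
$$

The kernel of $H_k$ is spanned by $u_k$. By compactness of $\mathcal W$, the $H_k$ are uniformly positive definite on the hyperplane $\mathcal U_0=\{\tilde u:\tilde q(x_*)=0\}$, which contains every $D_k$.

*Step 1: the size of a step.* We have $H_{k+1}(u_{k+1},\cdot)=0$ and $\int\psi_k(\tilde u)\,dw_k=0$. Hence

$$
H_{k+1}(D_k,\tilde u)=-Z_k^{-1}\int(\rho_k^\beta-1)\psi_k(\tilde u)\,dw_k+O(\Delta_k).
$$

For bounded $\rho\ge0$,

$$
\rho^\beta-1=\tfrac\beta2(\rho^2-1)+O\big((\rho-1)^2\big). \tag{4.4}
$$

With (4.1), this gives

$$
H_k(D_k,\tilde u)=-\beta Y_k(\tilde u)+O(\Delta_k). \tag{4.5}
$$

*Step 2: the change in $Y_k$.* The functions $\rho_{k+1}^2-1$, $\psi_{k+1}-\psi_k$ and $\rho_k^\beta/Z_k-1$ are bounded, and each is $O(\sqrt{\Delta_k})$ in $L^2(w_k)$. So

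$$
Y_{k+1}(\tilde u)-Y_k(\tilde u)=\frac12\int(\rho_{k+1}^2-\rho_k^2)\psi_k(\tilde u)\,dw_k+O(\Delta_k).
$$

The second identity in (4.3) gives, uniformly on $\mathcal X$,

$$
\tfrac12(\rho_{k+1}^2-\rho_k^2)=\frac{r_k\chi_k(D_k)}{d_kq_k}+O(\Delta_k).
$$

Insert the first identity in (4.3) and use (4.1). We get $Y_{k+1}-Y_k=J_k(D_k,\cdot)+O(\Delta_k)$. Combining this with (4.5) at the indices $k$ and $k+1$ yields

$$
H_k(D_{k+1},\tilde u)=(H_k-\beta J_k)(D_k,\tilde u)+O(\Delta_k+\Delta_{k+1}). \tag{4.6}
$$

*Step 3: contraction.* At a limit point $\bar w$ we have $\mathsf a=\mathsf b$. By (3.1), up to a common positive factor, the corresponding forms are

$$
H(\tilde u,\tilde u)=\operatorname{Var}\varphi-\operatorname{Var}h,\qquad J(\tilde u,\tilde u)=\operatorname{Var}(\varphi-h).
$$

Fix $s<t<2/\beta$. Apply (3.2) to $u+\epsilon(\tilde u-\ell(\tilde u)u)$ and compare the terms of order $\epsilon^2$. This gives $\operatorname{Var}h\le\delta_t^2\operatorname{Var}\varphi$. The triangle inequality for standard deviations then shows $t^{-1}H\preceq J\preceq tH$.

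Choose $\theta<1$ larger than both $|1-\beta t|$ and $|1-\beta/t|$. By compactness, for large $k$,

$$
-\theta H_k\preceq H_k-\beta J_k\preceq\theta H_k\qquad\text{on }\mathcal U_0 .
$$

Let $\|\cdot\|_k$ be the norm that $H_k$ defines on $\mathcal U_0$. Then (4.6) and (4.1) imply

$$
\|D_{k+1}\|_{k+1}\le\theta\|D_k\|_k+C(\Delta_k+\Delta_{k+1}).
$$

So $R_k=\sum_{j\ge k}\|D_j\|_j$ is finite, and summing this inequality gives (4.2). ∎

*Proof of Theorem 4.1.* Let $\bar w$ be a limit point of $(w_k)$. Suppose a rational function $\tilde p/\tilde q$ has error at most $\sqrt{d_\infty}$ on $\operatorname{supp}\bar w$. Then $(A_{\bar w}-d_\infty B_{\bar w})(\tilde u)\le0$, so $\tilde u$ is a multiple of $u(\bar w)$ by Lemma 2.2. Thus $u(\bar w)$ gives the unique minimax approximant on $\operatorname{supp}\bar w$, and is determined by this support.

If $\mathcal X$ is finite, it follows that $(u_k)$ has finitely many limit points. Since $D_k\to0$, it converges. Otherwise (R) holds and Lemma 4.1 gives convergence. In both cases $u(\bar w)=u_\infty$ and $\xi_k\to\xi_\infty$ uniformly.

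Suppose $\rho_\infty(x)>1$ at some $x\in\mathcal X_\infty$. Since $Z_k\to1$, the multiplier in (2.2) eventually exceeds a constant greater than one on a fixed neighborhood of $x$. That neighborhood has positive mass for every $k$, so its mass would tend to infinity. This is impossible.

Hence $|r_\infty|\le\sqrt{d_\infty}$ on $\mathcal X_\infty$. As $\operatorname{supp}\bar w\subset\mathcal X_\infty$, the first paragraph gives optimality and uniqueness on $\mathcal X_\infty$. ∎

**Remark 4.1.** On a finite set, deletion of nodes can be prevented by using $\hat\rho=\max(\rho,\rho_{\min})$ in (2.2), with any fixed $\rho_{\min}\in(0,1)$. The proof of Theorem 3.1 then applies with $\nu=\mathbb E_{\mathsf a}\hat\rho^\gamma\,\mathbb E_{\mathsf a}\rho^2\hat\rho^{-\gamma}$.

The function $\rho^2\hat\rho^{-\gamma}-\hat\rho^{2-\gamma}$ is nondecreasing in $\rho$, so $1-\nu\ge\gamma(2-\gamma)\operatorname{Var}\hat\rho$. This variance vanishes only when $V=0$. Hence $V(w_k)\to0$, which is all that the finite-set proof needs. With this safeguard, the iteration converges to the minimax approximant on $\mathcal X$ from every positive starting weight.

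**Theorem 4.2.** *Assume (R) and the hypotheses of Theorem 4.1.*

*(i) If $\mathcal X$ is finite, then $g_k$ and $\|\xi_k-\xi_\infty\|_{\mathcal X}$ tend to zero at least geometrically.*

*(ii) Let $\mathcal X$ be an interval, let $f$ be analytic on it, and let $w_0$ be normalized Lebesgue measure. Then $\xi_\infty$ solves (1.1), and for large $k$,*

$$
c\log k\le\sum_{i<k}\big(\eta_\infty^2-d_i\big)\le C\log k,\qquad
\eta_\infty^2-d_k+\|\xi_k-\xi_\infty\|_{\mathcal X}\le C\,\frac{\log k}k .
$$

*Proof.* (i) Nodes with $\rho_\infty<1$ have geometrically decaying weights, and nodes outside $\mathcal X_\infty$ eventually have weight zero. So, for some $\theta_1<1$,

$$
cg_k-C\theta_1^k\le\int q_\infty^2(r_\infty^2-d_k)\,dw_k=H_k(u_\infty-u_k,u_\infty-u_k)\le CR_k^2 .
$$

By (4.2), $R_{k+1}\le(\theta+CR_k)R_k+C\theta_1^k$. Since $R_k\to0$, the claim follows.

(ii) Each $r_k$ is analytic and not identically zero. Hence $\mathcal X_\infty=\mathcal X$ and $d_\infty=\eta_\infty^2$. Put

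$$
G_k=\sum_{i<k}g_i,\qquad M_k=\int q_\infty^2\prod_{i<k}\rho_i^\beta\,dw_0 .
$$

By (4.2), $\sum_{i<k}R_i\le C(1+G_k)$. Since $R_i\to0$, for every $\epsilon>0$,

$$
\sum_{i<k}R_i^2\le C_\epsilon+\epsilon G_k. \tag{4.7}
$$

We have $\int q_k^2(\rho_k^2-1)\,dw_k=0$. So (4.4) gives $M_{k+1}/M_k=1+O(\Delta_k+R_k\sqrt{\Delta_k})$, and therefore

$$
|\log M_k|\le C_\epsilon+\epsilon G_k\qquad\text{for every }\epsilon>0. \tag{4.8}
$$

For the upper bound on $G_k$, take a limit point $\bar w$, and let $\bar{\mathsf a}$ be the probability measure proportional to $q_\infty^2\bar w$. On its support, $r_\infty^2=d_\infty$. The identities (4.3), formed at $u_\infty$, show that there

$$
\frac{r_i-r_\infty}{r_\infty}=\frac{\psi_\infty(u_i)}{d_\infty q_\infty^2}+O(R_i^2).
$$

The first term on the right has $\bar{\mathsf a}$-mean zero by (2.1). So, for all $i$ beyond some fixed $k_0$,

$$
\int\log\rho_i\,d\bar{\mathsf a}=\tfrac12\log(d_\infty/d_i)+O(R_i^2)\ge cg_i-CR_i^2 .
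$$

By (4.7), some point of $\operatorname{supp}\bar w$ satisfies $\sum_{k_0\le i<k}\log\rho_i\ge cG_k-C$.

For $k_0$ large, these logarithms are uniformly Lipschitz on a fixed neighborhood of $\operatorname{supp}\bar w$. So the same bound, with a larger $C$, holds on a subinterval of length $1/k$. The fixed factor $\prod_{i<k_0}\rho_i^\beta$ has finitely many zeros, each of finite order, so its integral over that subinterval is at least $ck^{-C}$. Thus $\log M_k\ge cG_k-C\log k$, and (4.8) gives $G_k\le C\log k$.

Since $g_k$ is nonincreasing, $g_k=O(\log k/k)$. The recursion (4.2) gives the same bound for $R_k$.

For the lower bound, note that $r_\infty$ is not constant, because (2.1) gives $\int r_\infty q_\infty\,d\bar w=0$. Thus $\rho_\infty^2\le1$ is analytic and nonconstant, which implies

$$
\int\max(\rho_\infty,\tfrac12)^{\beta k}\,dw_0\le Ck^{-c}.
$$

Also $\rho_i\le\max(\rho_\infty,\frac12)\exp(C(R_i+g_i))$. Hence $\log M_k\le C+CG_k-c\log k$, and (4.8) gives $G_k\ge c\log k$ for large $k$. ∎

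**Remark 4.2.** For $n_2=0$, Theorem 4.1 covers every continuous real $f$ on a compact real set and every $\beta\in(0,2)$. Uniform approximation as a limit of $L^2$ approximations is the subject of Cline's thesis [4], and we claim no priority for qualitative convergence in this polynomial case.

## 5 Markov-type functions and the exponential function

For Markov functions the direct bound on $\Gamma$ grows exponentially with the degree. However, the kernel (3.5) uses only node sets that interlace the zeros of a single residual. This removes the dependence on the degree.

**Theorem 5.1.** *Let $n_2\ge1$ and $n_1\ge n_2-1$, and let*

$$
f(x)=P(x)+Q(x)\int_0^\infty\frac{d\mu(\tau)}{x+\tau}.
$$

*Here $\mu\ge0$ has infinite support and $\int(1+\tau)^{-1}d\mu<\infty$. The real polynomials $P,Q$ satisfy $\deg P\le n_1-n_2$ and $\deg Q\le n_1-n_2+1$, and $Q$ has no zero in $(-\infty,0)$. Let $\mathcal X\subset[x_-,x_+]\subset(0,\infty)$, and put $\kappa=x_+/x_-$.*

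*Then (R) holds, and $s=(1+\kappa)^2/(4\kappa)$ is admissible. Consequently, Theorems 4.1 and 4.2 apply whenever $\operatorname{supp}w_0$ has at least $N+1$ points and*

$$
0<\beta<\frac{8\kappa}{(1+\kappa)^2}.
$$

For $n_1\ge n_2$ this includes $x^\alpha$ with $0<|\alpha|<1$, and $\log x$. The exponent $\beta=1$ is covered in all degrees when $\kappa<3+2\sqrt2$.

*Proof.* Write $n=n_2$. For a finite multiset $T\subset(0,\infty)$, put

$$
d\mu_T(\tau)=\frac{|Q(-\tau)|\,d\mu(\tau)}{\prod_{x\in T}(x+\tau)}.
$$

*Step 1: the interpolation denominators.* This is the standard connection between multipoint Padé approximation and orthogonal polynomials. Let $\pi$ be a polynomial with $\deg\pi\le|T|-2-(n_1-n_2)$. Dividing $Q\pi$ by $x+\tau$ shows that the divided difference of $f\pi$ on $T$ is

$$
(f\pi)[T]=\pm\int\pi(-\tau)\,d\mu_T(\tau), \tag{5.1}
$$

where the sign depends only on $|T|$ and $Q$.

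Take $T=S$ and $\pi=q_S\pi_1$ with $\deg\pi_1<n$. The polynomial $p_S\pi_1$ has degree at most $N-2$, so its divided difference on $S$ is zero. Hence $q_S(-\tau)$ is the $n$th orthogonal polynomial of $\mu_S$. Up to scaling,

$$
q_S(x)=\prod_{i=1}^n\big(x+\tau_i(S)\big),\qquad0<\tau_1(S)<\dots<\tau_n(S).
$$

This proves (R), with $\Gamma\le\kappa^n$. We use the same orthogonality to define $q_S$ for every $N$-point multiset in $[x_-,x_+]$.

Taking $|T|=N+1$ and $\pi=q^2$ in (5.1) shows that no nonzero real pair has a residual with $N+1$ positive zeros. In particular, $d(w_0)>0$.

*Step 2: moving one node.* Let $S=T\cup\{z\}$ and $S'=T\cup\{z'\}$, where $x_-\le z<z'\le x_+$. Define the decreasing function $\Lambda(\tau)=\log\frac{x_++\tau}{x_-+\tau}$. We claim that

$$
\tau_i(S)\le\tau_i(S'),\qquad\sum_{i=1}^n\big[\Lambda(\tau_i(S))-\Lambda(\tau_i(S'))\big]\le\log s. \tag{5.2}
$$

The polynomial $q_S$ depends continuously on the moments of $\mu_S$ of order at most $2n-1$, and these are finite. By truncation, we may therefore assume that $\mu$ has compact support.

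Let $\pi_n,\pi_{n+1}$ be the monic orthogonal polynomials of $\mu_{T\cup\{z,z'\}}$, and let $F=\pi_{n+1}/\pi_n$. Orthogonality gives

$$
(\tau+z')\,q_S(-\tau)\ \propto\ \pi_{n+1}(\tau)-F(-z')\pi_n(\tau),
$$

and the same formula holds for $S'$ with $z$ in place of $z'$. The poles of $F$ are positive, and $F$ increases from $-\infty$ to $\infty$ on each of the $n+1$ intervals they determine. Since $F(-z')<F(-z)$, the first claim follows.

Next, $1/F(\tau)=\sum_jc_j/(\tau-\sigma_j)$ with $c_j,\sigma_j>0$. Hence

$$
q_S(x)\ \propto\ \pi_{n+1}(-x)\sum_j\frac{c_j}{(x+\sigma_j)(z'+\sigma_j)},
$$

and likewise for $S'$. Give the index $j$ a probability proportional to $c_j/((x_++\sigma_j)(z'+\sigma_j))$, and put

$$
U_j=\frac{x_++\sigma_j}{x_-+\sigma_j},\qquad U'_j=\frac{z'+\sigma_j}{z+\sigma_j}.
$$

The exponential of the sum in (5.2) equals

$$
\frac{q_S(x_+)q_{S'}(x_-)}{q_S(x_-)q_{S'}(x_+)}=\frac{\mathbb E(UU')}{\mathbb EU\;\mathbb EU'} .
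$$

Both random variables lie in $[1,\kappa]$. For any such variable,

$$
\operatorname{Var}U\le(\kappa-\mathbb EU)(\mathbb EU-1)\le\frac{(\kappa-1)^2}{4\kappa}(\mathbb EU)^2 .
$$

By Cauchy–Schwarz, the ratio above is at most $1+(\kappa-1)^2/(4\kappa)=s$. This proves (5.2).

*Step 3: the sets that occur in (3.5).* Let $y'$ be a vertex in the proof of Lemma 3.1, with support $\mathcal C$, and let $\omega(x)=\prod_{x_j\in\mathcal C}(x-x_j)$. Apply (5.1) with $T=\mathcal C$ and $\pi=q_{\mathcal C\setminus\{x_j\}}^2$. It shows that

$$
\frac{q_{\mathcal C\setminus\{x_j\}}(x_j)}{y'_j\,\omega'(x_j)}
$$

has a sign independent of $j$. With the scaling $\ell(u_S)=1$, the numerators all have the same sign. So $y'$ alternates in sign on $\mathcal C$, and hence so does the current residual $e$.

By Step 1, $e$ therefore has exactly $N$ positive zeros $\zeta_1<\dots<\zeta_N$, and they separate the points of every such $\mathcal C$. Put $\zeta_0=x_-$ and $\zeta_{N+1}=x_+$. The $i$th point of every set $S$ used in (3.5) lies in $[\zeta_{i-1},\zeta_{i+1}]$.

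Let $S^-=\{\zeta_0,\dots,\zeta_{N-1}\}$ and $S^+=\{\zeta_2,\dots,\zeta_{N+1}\}$. By (5.2),

$$
\tau_i(S^-)\le\tau_i(S)\le\tau_i(S^+).
$$

Moreover, $S^+$ is obtained from $S^-$ by moving just two nodes to the right. So any two sets $S,S'$ used in (3.5) satisfy

$$
\operatorname*{osc}_{[x_-,x_+]}\log\frac{q_S}{q_{S'}}
\le\sum_i\big|\Lambda(\tau_i(S))-\Lambda(\tau_i(S'))\big|
\le\sum_i\big[\Lambda(\tau_i(S^-))-\Lambda(\tau_i(S^+))\big]\le2\log s .
$$

The kernel (3.5) thus has cross-ratios at most $s^2$, and the proof of Lemma 3.1 shows that $s$ is admissible. ∎

**Theorem 5.2.** *Fix $\beta\in(0,2)$. In each of the following cases, (C) holds with $\beta<2(1-9\varepsilon)$, so Theorem 4.1 applies.*

*(i) $f(z)=e^z$, the set $\mathcal X$ is any finite subset of $\{|z|\le R\}$, and the type is $(n,n)$ with $n\ge n_0(R,\beta)$.*

*(ii) $f$ is analytic at $z_0$, every nonzero pair with $fq-p=O((z-z_0)^N)$ has $q(z_0)\ne0$, and $\mathcal X$ is any finite subset of a sufficiently small disk about $z_0$.*

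*Proof.* (i) We use the following theorem of Wielonsky [14]; see also Claeys and Wielonsky [3]. For any sequence of type $(n,n)$ interpolating pairs of $e^z$, with the $2n+1$ complex nodes in a fixed disk, one has $q_n(0)\ne0$ for large $n$, and $q_n(z)/q_n(0)\to e^{-z/2}$ locally uniformly.

The sequence of node sets is arbitrary, so this convergence is uniform over all choices of nodes in the disk. Take $g(z)=e^{-z/2}$.

(ii) Take interpolating pairs of unit norm whose nodes tend to $z_0$. By continuity of divided differences, each limit pair satisfies $fq-p=O((z-z_0)^N)$, and so has $q(z_0)\ne0$. Hence $q_S/q_S(z_0)\to1$ uniformly on the shrinking disks. Take $g=1$. ∎

## 6 The bound $\beta<2/\sqrt\Gamma$ is sharp

**Theorem 6.1.** *Let $0<\beta<2$ and $\Gamma_0>4/\beta^2$. There are real data on four nodes that satisfy (R) for type $(1,1)$ with $\Gamma<\Gamma_0$, and for which d-Lawson has an attracting cycle of period two. From an open set of positive starting weights, no node is deleted and the approximants do not converge.*

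*Proof.* Choose $\delta\in(0,1)$ with

$$
\frac2\beta<\frac{1+\delta}{1-\delta}<\sqrt{\Gamma_0}.
$$

Let $f(x)=x+\delta/x$ and $\mathcal X=\{\pm a,\pm1/a\}$, where $a>1$ is close to $1$. Let $\omega$ be the monic node polynomial.

The product of the nodes is $1$. Taking the divided difference of $z\mapsto(1-\delta xz)e(z)$ on $\mathcal X$, we find for every pair that

$$
q(x)=-\frac1\delta\sum_{j=1}^4(1-\delta xx_j)\frac{e(x_j)}{\omega'(x_j)}. \tag{6.1}
$$

So the map from pairs to their four residual values is bijective, and the interpolation denominators are $1-\delta x_jx$. Condition (R) holds with $\Gamma\to\big(\frac{1+\delta}{1-\delta}\big)^2<\Gamma_0$ as $a\to1$.

Note that $1/|\omega'(x_j)|\propto1/|x_j|$. Put $v_j=w_j|x_j|$, and let $\mathsf M$ be the positive matrix with entries $(1-\delta x_ix_j)/|x_j|$.

By (6.1), $d(w)^{-1/2}$ is a constant times the largest singular value of the matrix with entries $\sqrt{w_i}\,\mathsf M_{ij}/\sqrt{w_j}$. Its positive singular vectors are $\sqrt w\,q$ and $\sqrt w\,|e|$. With $\pi=v|e|$ and entrywise operations, the singular vector equations and the update become

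$$
\pi\propto\mathsf M(vq),\qquad q\propto\mathsf M(\pi/v),\qquad v^+\propto v^{1-\beta}(\pi/q)^\beta. \tag{6.2}
$$

By Perron's theorem, (6.2) defines a smooth map on $\log v\in\mathbb R^4$ modulo constants. It depends smoothly on $a$, including at $a=1$.

Set $a=1$. Then $q$ and $\pi$ take equal values at coinciding nodes. So the two differences of $\log v$ between coinciding nodes are multiplied by $1-\beta$ at each step, and they contract.

On the invariant line $v_j=\exp(\sigma x_j)$, the solution of (6.2) is $q_j=\exp(\vartheta x_j)$ and $\pi_j=\exp(-\vartheta x_j)$, where

$$
\tanh\vartheta=\delta\tanh(\sigma+\vartheta).
$$

The update on this line is

$$
\sigma^+=-\Phi(\sigma),\qquad\Phi(\sigma)=2\beta\vartheta(\sigma)-(1-\beta)\sigma .
$$

The function $\vartheta(\sigma)$ is odd and bounded, and

$$
\frac{d\sigma}{d\vartheta}=\frac{\delta(1-\tanh^2\vartheta)}{\delta^2-\tanh^2\vartheta}-1 .
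$$

So $\vartheta$ is increasing and strictly concave for $\sigma>0$, with $\vartheta'(0)=\delta/(1-\delta)$. It follows that $\Phi$ is odd and strictly concave on $(0,\infty)$, with

$$
\Phi'(0)=\beta\,\frac{1+\delta}{1-\delta}-1>1,\qquad\Phi'>\beta-1>-1,\qquad\lim_{\sigma\to\infty}\frac{\Phi(\sigma)}\sigma=\beta-1<1 .
$$

Hence there is $\sigma_1>0$ with $\Phi(\sigma_1)=\sigma_1$ and $|\Phi'(\sigma_1)|<1$. The points $\pm\sigma_1$ form a two-cycle whose three multipliers lie strictly inside the unit circle. By the implicit function theorem, an attracting two-cycle persists for $a>1$ close to $1$.

The two approximants on this cycle differ on $\mathcal X$. Otherwise two updates would give $w|r|^{2\beta}\propto w$. Then $|r|$ would be constant and $w$ would be a fixed point. ∎

By Corollary 2.1, strong duality holds in these examples. So strong duality, a simple eigenvalue and a zero-free denominator at every step do not suffice for convergence with any prescribed $\beta\in(0,2)$.

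## 7 Conclusions

Rational interpolation gives a criterion, stated in terms of the data, for global convergence of d-Lawson with a fixed exponent. For real data on a finite set, absence of breakdown already implies convergence for $\beta<2/\sqrt\Gamma$, and this bound is optimal in terms of $\Gamma$. In particular, $\beta=1$ is guaranteed for $\Gamma<4$ and can fail for $\Gamma$ arbitrarily close to $4$.

The theorems do not cover data whose interpolants have spurious poles, complex data on a continuum, or the different normalization used in AAA-Lawson. We also do not claim that the exponent ranges under (C) and in Theorem 5.1 are sharp.

## References

[1] G. Birkhoff, Extensions of Jentzsch's theorem, *Trans. Amer. Math. Soc.* 85 (1957), 219–227.

[2] A. Ben-Tal and M. Teboulle, A geometric property of the least squares solution of linear equations, *Linear Algebra Appl.* 139 (1990), 165–170.

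[3] T. Claeys and F. Wielonsky, On sequences of rational interpolants of the exponential function with unbounded interpolation points, *J. Approx. Theory* 171 (2013), 1–32.

[4] A. K. Cline, *Uniform Approximation as a Limit of $L_2$ Approximations*, Ph.D. thesis, University of Michigan, 1970.

[5] A. K. Cline, Rate of convergence of Lawson's algorithm, *Math. Comp.* 26 (1972), 167–176.

[6] S. Ellacott and J. Williams, Linear Chebyshev approximation in the complex plane using Lawson's algorithm, *Math. Comp.* 30 (1976), 35–44.

[7] S.-I. Filip, Y. Nakatsukasa, L. N. Trefethen and B. Beckermann, Rational minimax approximation via adaptive barycentric representations, *SIAM J. Sci. Comput.* 40 (2018), A2427–A2455.

[8] A. Gautier, M. Hein and F. Tudisco, The global convergence of the nonlinear power method for mixed-subordinate matrix norms, *J. Sci. Comput.* 88 (2021), article 21.

[9] C. L. Lawson, *Contributions to the Theory of Linear Least Maximum Approximations*, Ph.D. thesis, UCLA, 1961.

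[10] Y. Nakatsukasa and L. N. Trefethen, An algorithm for real and complex rational minimax approximation, *SIAM J. Sci. Comput.* 42 (2020), A3157–A3179.

[11] É. Ricard and Q. Xu, A noncommutative martingale convexity inequality, *Ann. Probab.* 44 (2016), 867–882.

[12] J. R. Rice and K. H. Usow, The Lawson algorithm and extensions, *Math. Comp.* 22 (1968), 118–127.

[13] A. Ruttan, A characterization of best complex rational approximants in a fundamental case, *Constr. Approx.* 1 (1985), 287–296.

[14] F. Wielonsky, Riemann–Hilbert analysis and uniform convergence of rational interpolants to the exponential function, *J. Approx. Theory* 131 (2004), 100–148.

[15] L.-H. Zhang, Optimality conditions for rational minimax approximations: bridging Ruttan's criteria to dual-based methods, arXiv:2602.07862.

[16] L.-H. Zhang and S. Han, A convergence analysis of Lawson's iteration for computing polynomial and rational minimax approximations, arXiv:2401.00778.

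[17] L.-H. Zhang, L. Yang, W. H. Yang and Y.-N. Zhang, A convex dual problem for the rational minimax approximation and Lawson's iteration, *Math. Comp.* 94 (2025), 2457–2494.
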